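# Zero Padding Versus Classification in Sparse Orthonormal Transforms: An Asymptotically Exact Trade-Off

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sparse orthonormal transform (SOT) of an $N$-dimensional source minimizes squared error plus a multiple of the number of retained coefficients. We ask how much this optimum improves when $r$ zeros are appended to the signal before the transform is designed. We prove that the cost never drops by more than a factor $r+1$, and that this factor is attained asymptotically when $r=o(\sqrt N)$. More generally, we compare one padded transform with the best library of $K$ unpadded transforms under ideal classification. The largest cost ratio, over all sources and thresholds, is**

$$\gamma(r,K)=1+\sup_{0<p\le 1}\frac{1-p}{p}\bigl(1-(1-p)^r\bigr)^K,$$

**up to a relative error of at most $4(r\gamma/N)^{1/3}$. In high dimension, therefore, a number of classes exponential in $r$ is necessary and sufficient to match $r$ zeros within a constant factor on every source. The extremal sources are Gaussian mixtures with well-conditioned covariance, and the constant is approached at small thresholds. For a source of this type, with $K=1$ and $r\le\sqrt N$, we also find the order of the gain at every penalty level between $(\ln N)/N$ and $1$.**

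***Index Terms*—Sparse orthonormal transforms, Parseval frames, nonlinear approximation, classification, transform coding, lower bounds.**

## I. Introduction

An orthonormal transform makes sparse approximation easy. The best coefficients are found by thresholding, and errors can be measured one coefficient at a time. Sezer, Guleryuz, and Altunbasak [1] built a design method on these properties. Their SOT is the best $N\times N$ orthonormal transform under an $\ell_0$-penalized cost. When one transform is not enough, they learn $K$ of them and assign each signal to the best one. They argue, with support from image experiments, that little approximation power is lost in this way.

The same properties survive a simple change. One can append $r$ zeros to each signal and design an orthonormal transform of size $N+r$. The design algorithm, the thresholding rule, and the scalar quantizer all apply as before. The zeros carry no information, and for Gaussian sources they do not help. The Gaussian analysis in [1, Appendix I] accordingly discards directions of zero variance. For other sources such directions turn out to be a resource, and this paper measures it.

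By Naimark's theorem, a padded transform is the same as a Parseval frame with $N+r$ vectors [2]. Learned tight frames and unions of transforms are established tools [3], [4]. Bounds on the value of redundancy are known when a dictionary must represent all signals, or isotropic ones, with freely chosen coefficients [5], [6]. Those bounds do not compare a frame with the best basis for a given source. Source-by-source comparisons have been developed for Gaussian vectors, among orthonormal bases of equal size [7]–[9]. The closest phenomenon we know occurs for Wannier functions, where passing to a slightly redundant Parseval frame removes a topological obstruction to localized orthonormal bases [10]. Counts of nonzero entries in constrained orthogonal matrices [11] are also related. We know of no earlier sharp bound in terms of the number of added vectors or the number of classes.

The results are as follows.

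- *A Universal Limit:* For every source, dimension, and threshold, $r$ zeros reduce the optimal cost by a factor of at most $r+1$.
- *The Exact Trade-Off:* Against $K$ unpadded transforms, the largest gain of one padded transform is asymptotic to $\gamma(r,K)$ whenever $r\gamma(r,K)=o(N)$. The constant has order $1+r/\ln(2K)$. As $N\to\infty$, a single zero is worth a factor $2$ against one transform and $5/4$ against two.
- *Padding a Classified Design:* If both designs have $K$ classes, the largest gain again tends to $r+1$, for fixed $r,K$ and $N\to\infty$.
- *Thresholds and Bits:* For suitable sources, gains persist at polynomially small thresholds, and the factor $r+1$ carries over to the high-resolution bit-rate.

Section II defines the problem and states the main result. Section III proves the upper bound, and Section IV constructs sources that meet it. Section V treats classified padded designs, finite thresholds, and bit-rate. Section VI concludes.

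## II. Padded Transforms

### A. Preliminaries

A source is a zero-mean random vector $x\in\mathbb R^N$ that is not almost surely zero. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a vector $y$ and $\lambda>0$, let

$$\ell_\lambda(y)=\min_\alpha\{\|y-\alpha\|^2+\lambda\|\alpha\|_0\}=\sum_i\min(y_i^2,\lambda). \tag{1}$$

The nonlinear approximation cost of an orthonormal $\mathbf G$ in [1] is $E[\ell_\lambda(\mathbf G^Tx)]$.

*Definition 1 (Padded Cost):* Let $x^{(r)}\in\mathbb R^{N+r}$ be $x$ followed by $r\ge0$ zeros. Set

$$\mathcal C_{r,K}(x,\lambda)=\min_{\mathbf G^1,\dots,\mathbf G^K}E\Bigl[\min_k\ell_\lambda\bigl((\mathbf G^k)^Tx^{(r)}\bigr)\Bigr], \tag{2}$$

where the $\mathbf G^k$ are orthonormal matrices of size $N+r$.

*Remark:* The minimum exists by compactness. It is positive and nonincreasing in $r$ and $K$. The SOT cost is $\mathcal C_{0,1}$, and $\mathcal C_{0,K}$ is the optimum under the classification rule of [1, Definition 6]. As in that rule, the class label is free. Error is measured on all $N+r$ entries, so a decoder that drops the last $r$ can only do better.

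Observe that $\mathbf G^Tx^{(r)}=\mathbf Fx$, where $\mathbf F$ consists of the first $N$ columns of $\mathbf G^T$. Every $(N+r)\times N$ matrix with $\mathbf F^T\mathbf F=\mathbf I$ arises in this way. We call such an $\mathbf F$ a *padded transform*.

### B. Main Result

*Definition 2 (Padding Gain):* For $N,r,K\ge1$, let

$$\Gamma(N,r,K)=\sup_{x,\ \lambda>0}\frac{\mathcal C_{0,K}(x,\lambda)}{\mathcal C_{r,1}(x,\lambda)}. \tag{3}$$

For real $\rho>0$ and $0\le p\le1$, define

$$\varphi_{\rho,K}(p)=p+(1-p)\bigl(1-(1-p)^\rho\bigr)^K,\qquad \gamma(r,K)=\sup_{0<p\le1}\frac{\varphi_{r,K}(p)}{p}. \tag{4}$$

**Proposition 1 (Zeros vs. Classes):** Let $N,r,K\ge1$ be integers and let $\gamma=\gamma(r,K)$. Then

$$\Bigl(1-4\bigl(\tfrac{r\gamma}{N}\bigr)^{1/3}\Bigr)\gamma\ \le\ \Gamma(N,r,K)\ \le\ \max\Bigl\{\gamma,\ \min\Bigl(2,\,1+2\bigl(\tfrac rN\bigr)^{1/3}\Bigr)\Bigr\}. \tag{5}$$

In particular, $\Gamma(N,r,1)\le r+1$ always, and $\Gamma/\gamma\to1$ along every sequence with $r\gamma/N\to0$.

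*Proof:* See Sections III and IV. The value $\gamma(r,1)=r+1$ is computed next. ∎

**Proposition 2 (Size of the Constant):** We have $\gamma(r,1)=r+1$, and $\gamma(1,K)=1+(K-1)^{K-1}/K^K$ for $K\ge2$. With $L=\ln(2K)$,

$$\max\{1,\ r/(2L)\}\le\gamma(r,K)\le1+2r/L. \tag{6}$$

*Proof:* Put $q=1-p$. The two exact values follow by maximizing $\varphi_{r,1}(p)/p=1+q+\dots+q^r$ and $\varphi_{1,K}(p)/p=1+qp^{K-1}$.

Clearly $\gamma\ge1$, which gives the lower bound when $r<L$. If $r\ge L$, take $p=L/r$. Then $q^r\le1/(2K)$, so $\varphi_{r,K}(p)\ge1/2$.

For the upper bound, let $p<1$ and $u=-r\ln q$. Since $q/p=1/(e^{u/r}-1)\le r/u$, it suffices to show that $(1-e^{-u})^K/u\le2/L$. This is immediate for $u\ge L/2$. For $u<L/2$,

$$(1-e^{-u})^K/u\le(1-e^{-u})^{K-1}\le\exp\bigl(-(K-1)/\sqrt{2K}\bigr).$$

If $K\le3$, the right side is at most $1\le2/L$. If $K\ge4$, then $(K-1)/\sqrt{2K}\ge\frac38\sqrt{2K}\ge L/2$, so it is at most $e^{-L/2}\le2/L$. ∎

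*Remark:* For Gaussian $x$ one has $\mathcal C_{r,1}=\mathcal C_{0,1}$. By [1, Appendix I], the cost is a sum $\sum_if(\sigma_i^2)$ over the coefficient variances, where $f$ is concave on $[0,\infty)$ and $f(0)=0$. By [1, Proposition 6], any such sum is minimized in an eigenbasis of the covariance. Padding adds only zero eigenvalues.

## III. Removing the Zeros

To turn a padded transform into a square one, we delete $r$ of its rows and take the orthonormal polar factor of what remains. The polar factor is the classical nearest orthonormal matrix, which also gives the transform update in [1]. We need the following property of it. Here $y_R$ is the restriction of $y$ to an index set $R$.

**Proposition 3 (Deleting Coefficients):** Let $\mathbf F$ be a padded transform and $R$ a set of $r$ row indices. There is an orthonormal $\mathbf O_R$ $(N\times N)$ such that

$$\|\mathbf O_Rx-(\mathbf Fx)_{R^c}\|\le\|(\mathbf Fx)_R\|\quad\text{for all }x\in\mathbb R^N. \tag{7}$$

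*Proof:* Write the square matrix formed by the rows outside $R$ as $\mathbf O_R\mathbf S$, with $\mathbf O_R$ orthonormal and $\mathbf S$ positive semidefinite. The eigenvalues of $\mathbf S$ lie in $[0,1]$. The squares of the two sides of (7) are $x^T(\mathbf I-\mathbf S)^2x$ and $x^T(\mathbf I-\mathbf S^2)x$. Finally, $(1-s)^2\le1-s^2$ on $[0,1]$. ∎

Thus a signal whose coefficients vanish on $R$ keeps exactly the same nonzero coefficients. Each class of a library gives one chance for this to happen.

> **Algorithm 1** Removing the Zeros
>
> Input: a padded transform $\mathbf F$ and a number of classes $K$.
>
> 1) *Sampling:* Draw independent, uniformly distributed $r$-element subsets $R_1,\dots,R_K$ of $\{1,\dots,N+r\}$.
> 2) *Orthonormalization:* Compute each $\mathbf O_{R_k}$ as in Proposition 3.
> 3) Return $\mathbf G^k=\mathbf O_{R_k}^T$ for $k=1,\dots,K$.

**Proposition 4 (Cost of Removal):** Let $\beta$ be the right side of (5). For every fixed $x\in\mathbb R^N$ and $\lambda>0$,

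$$E_R\Bigl[\min_k\ell_\lambda(\mathbf O_{R_k}x)\Bigr]\le\beta\,\ell_\lambda(\mathbf Fx), \tag{8}$$

where $E_R$ averages over the sets drawn in Algorithm 1.

*Proof:* Let $y=\mathbf Fx$, $J=\{i:y_i^2\ge\lambda\}$, and $n=|J|$. Let $e$ equal $y$ outside $J$ and zero on $J$. Then $\ell_\lambda(y)=\lambda n+\|e\|^2$. Every square transform has cost at most $\lambda N$, so we may assume $n<N$.

A random $R$ misses $J$ with probability

$$\prod_{j=1}^r\Bigl(1-\frac n{N+j}\Bigr)\ge\Bigl(1-\frac nN\Bigr)^r.$$

Hence all $K$ sets meet $J$ with probability $\psi\le(1-(1-n/N)^r)^K$. In that event we use the bound $\lambda N$.

Otherwise, let $R$ be the first set that misses $J$. Take $\alpha=(y-e)_{R^c}$ in (1). By (7),

$$\ell_\lambda(\mathbf O_Rx)\le\lambda n+(\|e_{R^c}\|+\|e_R\|)^2=\lambda n+\|e\|^2+2\|e_{R^c}\|\,\|e_R\|.$$

The last term is at most $\|e\|^2$. Also, $R$ is conditionally uniform among the $r$-subsets of $J^c$. By Cauchy–Schwarz, the conditional mean of that term is therefore at most $2\|e\|^2\sqrt{r/(N+r-n)}$. Since $n+(N-n)\psi\le N\varphi_{r,K}(n/N)\le\gamma n$, the left side of (8) is at most

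$$\gamma\lambda n+\min\Bigl(2,\,1+2\sqrt{\tfrac r{N+r-n}}\Bigr)\|e\|^2. \tag{9}$$

Put $\tau=(r/N)^{1/3}$. If $\tau\ge1/2$ or $n\le(1-\tau)N$, then (9) gives (8). In the remaining case the cost is at most $\lambda N\le\lambda n/(1-\tau)\le(1+2\tau)\lambda n$, which again gives (8). ∎

Now take an optimal $\mathbf F$ and average (8) over the source. Some outcome of Algorithm 1 is at least as good as the average. This proves the upper bound in Proposition 1.

## IV. Sources That Attain the Bound

### A. Construction

*Definition 3 (Boosted Sparse Source):* Let $\mathbf Y$ be an $r\times N$ matrix with $\|\mathbf Y\|<1$, and let $0<p\le1$. Let $J\subseteq\{1,\dots,N\}$ contain each index independently with probability $p$. Let $\alpha$ have independent standard Gaussian entries on $J$ and zeros elsewhere. The boosted sparse source is

$$x=\mathbf D\alpha,\qquad\mathbf D=(\mathbf I-\mathbf Y^T\mathbf Y)^{-1/2}. \tag{10}$$

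This is a sparse vector amplified along at most $r$ directions. Stacking $\mathbf D^{-1}$ on top of $\mathbf Y$ gives a padded transform, because $\mathbf D^{-2}+\mathbf Y^T\mathbf Y=\mathbf I$. Its output is $\alpha$ followed by $r$ further numbers. Hence

$$\mathcal C_{r,1}(x,\lambda)\le\lambda(pN+r). \tag{11}$$

Now let $\mathbf G$ be an unpadded orthonormal transform with columns $g_i$. Its coefficients are $c_i^T\alpha$, where $c_i=\mathbf Dg_i$. The vectors $c_i$ are linearly independent and satisfy

$$c_i^Tc_j-(\mathbf Yc_i)^T(\mathbf Yc_j)=\delta_{ij}. \tag{12}$$

Almost surely, $c_i^T\alpha\ne0$ exactly when the support of $c_i$ meets $J$. This way of reading sparsity from supports is familiar in dictionary recovery [12]. Our task is to show that (12) forces most supports to be large.

*Example:* Let $r=1$ and let every entry of $\mathbf Y$ equal $\sqrt{3/(4N)}$. Then $x$ is $\alpha$ with its DC component doubled. Suppose two of the $c_i$ had single nonzero entries $a$ and $b$, at positions $u$ and $v$. Then (12) would give $ab(\delta_{uv}-3/(4N))=0$, which is impossible. So all but at most one of the $c_i$ have two or more nonzero entries.

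Take $N=64$ and $p=1/8$. Every $64\times64$ orthonormal transform then has at least $63\cdot\frac{15}{64}+\frac18>14.8$ nonzero coefficients on average. After one zero is appended, $9$ suffice.

### B. From Costs to Supports

Define $\mathcal S_{r,K}(x)$ as the infimum obtained by replacing $\ell_\lambda$ with $\|\cdot\|_0$ in (2).

**Proposition 5 (Small Thresholds):** For every source this infimum is attained, and $\mathcal C_{r,K}(x,\lambda)/\lambda\to\mathcal S_{r,K}(x)$ as $\lambda\to0$.

*Proof:* Since $\ell_\lambda\le\lambda\|\cdot\|_0$, we have $\mathcal C_{r,K}/\lambda\le\mathcal S_{r,K}$. Choose $\lambda_m\to0$ along which $\mathcal C_{r,K}/\lambda$ tends to its lower limit. Pass to a subsequence along which the optimal libraries converge. If $y_m\to y$, then $\liminf\ell_{\lambda_m}(y_m)/\lambda_m\ge\|y\|_0$. By Fatou's lemma, the lower limit is at least the expected count of the limiting library, which is at least $\mathcal S_{r,K}$. ∎

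Call $\mathbf Y$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every matrix is generic. The next proof counts parameters, a standard method for generic matrices in algebraic complexity [13].

**Proposition 6 (Support Count):** If $\mathbf Y$ is generic, then for every orthonormal $\mathbf G$,

$$\sum_{i=1}^N\max\{0,\ r+1-\|c_i\|_0\}\le r^2. \tag{13}$$

*Proof:* Let $T=\{i:\|c_i\|_0\le r\}$ and $n=|T|$. Assume $n\ge1$. Rescale each $c_i$, $i\in T$, so that one of its entries is $1$, and set $z_i=\mathbf Yc_i$. The off-diagonal equations in (12) survive rescaling, so

$$z_i^Tz_j=c_i^Tc_j\qquad(i,j\in T,\ i\ne j). \tag{14}$$

Choose $I\subseteq T$ such that $\{z_j\}_{j\in I}$ is a basis of the span of $\{z_i\}_{i\in T}$. Then $|I|\le r$. Let $\mathbf X$ $(N\times n)$ have the columns $c_i$, $i\in T$. Choose a set $B$ of $n$ rows on which $\mathbf X$ is invertible.

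Let $\mathbb F$ be the field generated over $\mathbb Q$ by three lists of numbers:

- the $\sum_{i\in T}(\|c_i\|_0-1)$ nonzero entries of $\mathbf X$ that were not normalized;
- the at most $r^2$ entries of the vectors $z_j$, $j\in I$;
- the $r(N-n)$ entries of $\mathbf Y$ in columns outside $B$.

Let $\mathbf Z$ have the columns $z_j$, $j\in I$. For $i\in T\setminus I$, the vector $z_i$ lies in the range of $\mathbf Z$, so (14) gives

$$z_i=\mathbf Z(\mathbf Z^T\mathbf Z)^{-1}(c_j^Tc_i)_{j\in I}.$$

If $I$ is empty, then $z_i=0$. Thus all entries of $\mathbf{YX}$ lie in $\mathbb F$. Subtracting the contribution of the columns of $\mathbf Y$ outside $B$, and inverting $\mathbf X$ on $B$, shows that all entries of $\mathbf Y$ lie in $\mathbb F$.

A field containing $rN$ algebraically independent numbers needs at least $rN$ generators. Therefore

$$rN\le\sum_{i\in T}(\|c_i\|_0-1)+r^2+r(N-n),$$

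which is (13). ∎

In particular, at most $r^2$ of the supports have fewer than $r+1$ elements. For generic $\mathbf Y$ we obtain

$$\mathcal S_{0,1}(x)\ge(N-r^2)\bigl(1-(1-p)^{r+1}\bigr),\qquad\mathcal S_{r,1}(x)\le pN+r. \tag{15}$$

*Discussion:* Either transform must contain the $rN$ parameters of $\mathbf Y$. The padded transform puts them in $r$ dense rows, and a row costs at most one coefficient however dense it is. Proposition 6 shows that a square orthonormal transform cannot concentrate them in this way.

### C. The Limit of Classification

Algorithm 1 lets the classes succeed or fail independently. A better library would have to make their failures negatively correlated. This is ruled out by Harris's inequality [14]: for nonnegative increasing functions $f_k$ of independent Bernoulli variables, $E[\prod_kf_k]\ge\prod_kE[f_k]$.

**Proposition 7 (Libraries):** For a boosted sparse source with generic $\mathbf Y$, every $K\ge1$, and $0<\eta<1$,

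$$\mathcal S_{0,K}(x)\ge N\varphi_{(1-\eta)r,K}(p)-r/\eta-\sqrt{pN}. \tag{16}$$

*Proof:* If $p=1$, the left side is $N$. So let $q=1-p>0$, put $\rho=(1-\eta)r$, and fix a library.

Call a vector $c_i$ *short* if $\|c_i\|_0<1+\rho$. By (13), each transform has at most $r/\eta$ short vectors. Let $m_k(J)$ count the vectors of transform $k$ that are not short and whose supports miss $J$. Almost surely, that transform has at least $N-r/\eta-m_k$ nonzero coefficients.

We have $E[m_k]\le Nq^{1+\rho}$. We also have $m_k\le N-|J|$, since the vectors counted are linearly independent and vanish on $J$. Set $u_k=\min\{1,m_k/(qN)\}$. Then

$$E[u_k]\le q^\rho,\qquad m_k\le qNu_k+\bigl|pN-|J|\bigr|.$$

Each $1-u_k$ is a nonnegative increasing function of $J$. Harris's inequality gives

$$E[\max_ku_k]\le1-E\Bigl[\prod_k(1-u_k)\Bigr]\le1-(1-q^\rho)^K.$$

Since $E\bigl|pN-|J|\bigr|\le\sqrt{pN}$, it follows that

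$$N-E[\max_km_k]\ge N-qN\bigl(1-(1-q^\rho)^K\bigr)-\sqrt{pN}=N\varphi_{\rho,K}(p)-\sqrt{pN}.$$

Subtracting $r/\eta$ proves (16). ∎

### D. Proof of the Lower Bound in Proposition 1

Put $\eta=(r\gamma/N)^{1/3}$. We may assume $\eta<1/4$. Write $\varphi=\varphi_{r,K}$. We first find $p_1$ with

$$\eta/\gamma\le p_1\le1,\qquad\varphi(p_1)\ge(1-\eta)\gamma p_1. \tag{17}$$

Consider a set made of one special point and $K$ disjoint groups of $r$ points. Select each point independently with probability $p$. Then $\varphi(p)$ is the probability that the selection contains the special point or meets every group. This event is increasing, and a union of $m$ independent selections has density at most $mp$. So, whenever $mp\le1$,

$$\varphi(mp)\ge1-(1-\varphi(p))^m\ge m\varphi(p)\bigl(1-m\varphi(p)/2\bigr).$$

Given $0<p<\eta/\gamma$, take $m=\lceil\eta/(\gamma p)\rceil$. Then $\eta/\gamma\le mp\le2\eta/\gamma\le1$ and $m\varphi(p)\le2\eta$. Hence $\varphi(mp)/(mp)\ge(1-\eta)\varphi(p)/p$. The maximum of $\varphi(p)/p$ on $[\eta/\gamma,1]$ is therefore at least $(1-\eta)\gamma$, which proves (17).

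Now take a boosted sparse source with generic $\mathbf Y$ and density $p=1-(1-p_1)^{1/(1-\eta)}$. Then $p_1\le p\le p_1/(1-\eta)$ and $(1-p)^{(1-\eta)r}=(1-p_1)^r$. Consequently,

$$\varphi_{(1-\eta)r,K}(p)\ge\varphi(p_1)\ge(1-\eta)^2\gamma p.$$

Moreover, $pN\ge\eta N/\gamma=r/\eta^2$. This gives $r\le\eta^2pN$, $r/\eta\le\eta pN$, and $\sqrt{pN}\le\eta pN$. By (11), Propositions 5 and 7, and $\gamma\ge1$,

$$\Gamma(N,r,K)\ge\frac{\mathcal S_{0,K}(x)}{pN+r}\ge\frac{(1-\eta)^2\gamma-2\eta}{1+\eta^2}\ge\frac{1-4\eta+\eta^2}{1+\eta^2}\,\gamma\ge(1-4\eta)\gamma.\qquad∎$$

*Remark:* The argument allows $\|\mathbf Y\|$ to be arbitrarily small. The covariance $p\mathbf D^2$ of the source can thus have condition number arbitrarily close to $1$.

## V. Consequences for Transform Design

### A. Padding a Classified Design

The classified design of [1] can itself be applied to padded data. Its optimum can then improve by the full factor.

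**Proposition 8 (Equal Numbers of Classes):** For all sources and parameters, $\mathcal C_{0,K}\le(r+1)\mathcal C_{r,K}$. For fixed $r,K\ge1$,

$$\lim_{N\to\infty}\ \sup_{x,\lambda}\frac{\mathcal C_{0,K}(x,\lambda)}{\mathcal C_{r,K}(x,\lambda)}=r+1. \tag{18}$$

*Proof:* See Appendix I. ∎

### B. Finite Thresholds

Section IV lets $\lambda$ tend to zero and gives no rate of convergence. A random choice of $\mathbf Y$ shows where the gain begins.

**Proposition 9 (Onset of the Gain):** There are absolute constants $c>0$ and $N_0$ with the following property. For $N\ge N_0$ and $1\le r\le\sqrt N$, there is a boosted sparse source with $\|\mathbf Y\|\le1/2$ and $p=N^{-1/2}$ such that, for all $0<\lambda\le1$,

$$\max\Bigl\{1,\ \frac{c\,r}{\max(\lambda N,\ln N)}\Bigr\}\le\frac{\mathcal C_{0,1}(x,\lambda)}{\mathcal C_{r,1}(x,\lambda)}\le2+\frac{22\,r}{\lambda N}. \tag{19}$$

*Proof:* See Appendix II. ∎

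*Remark:* For this source the gain has order $1+r/(\lambda N)$ throughout $(\ln N)/N\le\lambda\le1$. At the lower end of that range it is within a logarithmic factor of the universal limit. The constant $c$ given by the proof is very small and has not been optimized.

### C. Bit-Rate

Suppose each coefficient is rounded to the nearest multiple of $\Delta$ and entropy coded separately. The squared error is then at most $(N+r)\Delta^2/4$. Let $\mathcal H_r(\Delta)$ be the infimum, over padded transforms, of the sum of the coefficient entropies in bits. Let $\mathcal H_0(\Delta)$ be its unpadded counterpart.

**Corollary 10:** Fix $r\ge1$. For boosted sparse sources with generic $\mathbf Y$ and $p=N^{-1/2}$,

$$\lim_{N\to\infty}\lim_{\Delta\to0}\frac{\mathcal H_0(\Delta)}{\mathcal H_r(\Delta)}=r+1.$$

*Proof:* Fix $N$. Conditioning on $J$ changes each entropy by at most $N$ bits. Given $J$, a coefficient is Gaussian, and its standard deviation $\sigma$ depends continuously on the transform. Its quantized entropy is zero if $\sigma=0$. For fixed $\sigma>0$, the entropy is $\log_2(1/\Delta)+O(1)$ as $\Delta\to0$ [15]. Using a transform that attains $\mathcal S_{r,1}$, we get $\limsup\mathcal H_r(\Delta)/\log_2(1/\Delta)\le\mathcal S_{r,1}$.

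Conversely, each conditional entropy is nonnegative. It is also at least $\log_2(\sigma/\Delta)$ when $\sigma>0$, because no cell has probability above $\Delta/\sigma$. Pass to a convergent sequence of transforms that are optimal within one bit, as in Proposition 5. Every $\sigma$ that is positive in the limit eventually stays bounded away from zero, so the lower limit is at least $\mathcal S_{r,1}$.

The same argument applies without padding. The inner limit is thus $\mathcal S_{0,1}/\mathcal S_{r,1}$. This ratio is at most $r+1$ by Propositions 1 and 5, and it tends to $r+1$ by (15). ∎

## VI. Conclusion

Requiring a sparse orthonormal transform to have exactly as many coefficients as the signal has samples carries a price, even when the transform is globally optimal. Relative to one transform with $r$ appended zeros, the worst-case factor for a library of $K$ transforms is asymptotically $\gamma(r,K)$, provided that $r\gamma(r,K)=o(N)$. Random deletion of coefficients achieves this factor, and on the sources of Section IV no library does asymptotically better.

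The range in which $r\gamma(r,K)$ is comparable to $N$ or larger is not settled here. For $K=1$ and $r\ge\sqrt N$, Proposition 1 and monotonicity in $r$ place the gain between a constant multiple of $\sqrt N$ and $r+1$. The upper bounds concern the thresholding cost (2), and do not cover expansions found by pursuit. How much of the worst-case gain occurs on natural images is an experimental question, which can be tested by running the algorithm of [1] on padded blocks.

## Appendix I: Proof of Proposition 8

Let $\mathbf F^1,\dots,\mathbf F^K$ be an optimal padded library. Apply Algorithm 1 with one class to each $\mathbf F^k$, obtaining a random $\mathbf O^k$. By (8), for every $x$,

$$E_R\bigl[\min_k\ell_\lambda(\mathbf O^kx)\bigr]\le\min_kE_R[\ell_\lambda(\mathbf O^kx)]\le(r+1)\min_k\ell_\lambda(\mathbf F^kx).$$

Averaging over the source proves the upper bound.

For the lower bound, fix $r$ and $K$. Take $\mathbf D\alpha$ from Definition 3 with generic $\mathbf Y$ and $p=N^{-1/2}$. Choose orthonormal $\mathbf Q_1,\dots,\mathbf Q_K$ such that

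$$\|\mathbf D\mathbf Q_j^Tg\|_0+\|\mathbf D\mathbf Q_{j'}^Tg\|_0>N\qquad(g\ne0,\ j\ne j'). \tag{20}$$

Independent Haar matrices satisfy (20) almost surely. Indeed, there are finitely many pairs of supports, and two independently rotated subspaces whose dimensions sum to at most $N$ almost surely meet only at zero.

Let $x=\mathbf Q_j\mathbf D\alpha$, where $j$ is uniform on $\{1,\dots,K\}$ and independent of $\alpha$. Using one padded transform for each $j$ gives $\mathcal S_{r,K}(x)\le\sqrt N+r$. The upper bound and Proposition 5 then give $\mathcal S_{0,K}(x)=O(\sqrt N)$.

Take a library that attains $\mathcal S_{0,K}(x)$. Let $a_{kj}$ count the columns $g$ of $\mathbf G^k$ with $\|\mathbf D\mathbf Q_j^Tg\|_0\le N/2$. By (20),

$$\sum_ja_{kj}\le N\quad\text{for each }k. \tag{21}$$

Let $\mathcal E$ be the event that $J$ meets the support of each of the vectors $\mathbf D\mathbf Q_j^Tg$ that has more than $N/2$ nonzero entries. Its complement has probability at most $K^2N(1-p)^{N/2}=o(1/N)$. On $\mathcal E$, transform $k$ almost surely gives component $j$ at least $N-a_{kj}$ nonzero coefficients.

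Since $\mathcal S_{0,K}(x)=O(\sqrt N)$, each $j$ must have an index $k(j)$ with $a_{k(j)j}\ge N-O(\sqrt N)$. For large $N$, (21) makes $j\mapsto k(j)$ a bijection. It then also gives $a_{kj}=O(\sqrt N)$ whenever $k\ne k(j)$.

On $\mathcal E$, every transform other than $k(j)$ therefore gives component $j$ at least $N-O(\sqrt N)$ nonzero coefficients. Transform $k(j)$ gives at most $N$. So the best count is at least $1-O(N^{-1/2})$ times the count of transform $k(j)$. By rotation invariance of $\mathcal S_{0,1}$ and (15),

$$\mathcal S_{0,K}(x)\ge(1-o(1))\bigl(\mathcal S_{0,1}(\mathbf D\alpha)-N\Pr(\mathcal E^c)\bigr)\ge(1-o(1))(r+1)\sqrt N.$$

Proposition 5 now yields (18). ∎

## Appendix II: Proof of Proposition 9

*Step 1: The cost of one coefficient.* We claim that, for every $a\in\mathbb R^N$,

$$E[\min((a^T\alpha)^2,\lambda)]\ge\tfrac16\min\{\lambda,\ p\,\ell_\lambda(a)\}. \tag{22}$$

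Given $J$, the coefficient is Gaussian with variance $v=\sum_{i\in J}a_i^2$. Its square is at least $v$ with probability above $0.3$, so its conditional cost is at least $0.3\min(v,\lambda)$. Put $w_i=\min(a_i^2/\lambda,1)$. Then $\min(v/\lambda,1)\ge1-\prod_{i\in J}(1-w_i)$. The right side has mean

$$1-\prod_i(1-pw_i)\ge(1-e^{-1})\min\Bigl\{1,\ p\sum_iw_i\Bigr\}.$$

Since $0.3(1-e^{-1})>1/6$, this proves (22).

*Step 2: The upper bound.* Let $\mathbf Y$ be any matrix with $\|\mathbf Y\|\le1/2$. The eigenvalues of $\mathbf D^2$ then lie in $[1,4/3]$. For any padded transform $\mathbf F$, the rows $a_i$ of $\mathbf{FD}$ satisfy $\|a_i\|^2\le4/3$ and $\sum_i\|a_i\|^2\ge N$. For $\lambda\le1$,

$$\min\{\lambda,p\,\ell_\lambda(a_i)\}\ge p\min\{\lambda,\|a_i\|^2\}\ge\tfrac34p\lambda\|a_i\|^2.$$

Hence (22) gives $\mathcal C_{r,1}\ge\lambda pN/8$.

Next, (1) implies $\ell_\lambda(u+v)\le2\ell_\lambda(u)+2\|v\|^2$. Combine this with (7) for an optimal $\mathbf F$, and average over a uniform $R$. The result is

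$$\mathcal C_{0,1}\le2\,\mathcal C_{r,1}+\frac{2r}{N+r}E\|x\|^2\le2\,\mathcal C_{r,1}+\frac83pr.$$

Dividing by $\mathcal C_{r,1}$ proves the upper bound in (19).

*Step 3: A stable form of the support count.* Let $\mathbf Y$ have independent centered Gaussian entries of variance $1/(16N)$. A standard Gaussian $r\times N$ matrix has norm above $\sqrt N+\sqrt r+t$ with probability at most $e^{-t^2/2}$ [16]. So $\|\mathbf Y\|\le1/2$ with probability tending to one, uniformly in $r\le\sqrt N$.

Put $n=\lceil N/2\rceil$, and define $\kappa>0$ by $896\,e\sqrt\kappa=e^{-8}$. Call a pair $(\mathbf Y,\mathbf X)$, with $\mathbf X$ of size $N\times n$, *admissible* if

$$\|\mathbf Y\|\le1/2,\qquad\mathbf X^T(\mathbf I-\mathbf Y^T\mathbf Y)\mathbf X=\mathbf I.$$

This implies $\|\mathbf X\|\le2$. We show that, with probability tending to one, every $\mathbf X$ admissible with $\mathbf Y$ satisfies

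$$\sum_{i,j}\min(X_{ij}^2,\lambda)>\kappa r\quad\text{for all }\lambda\ge\lambda_0:=(\ln N)/N. \tag{23}$$

It suffices to treat $\lambda=\lambda_0$. Let $\mathcal M$ be the set of $N\times n$ matrices with at most $m=\kappa rN/\ln N$ nonzero entries, each a multiple of $1/N$ in $[-2,2]$. For $N\ge5$,

$$|\mathcal M|\le(N^2(4N+1))^m\le e^{4\kappa rN}.$$

Suppose (23) fails. Round the entries with $X_{ij}^2\ge\lambda_0$ to the nearest multiple of $1/N$, and set the others to zero. This gives $\mathbf M\in\mathcal M$ with $\|\mathbf X-\mathbf M\|_F\le\sqrt{\kappa r}$.

Fix $\mathbf M\in\mathcal M$. Let $\mathcal B$ be the compact set of all $\mathbf Y$ that have an admissible $\mathbf X$ within this distance of $\mathbf M$. If $\mathcal B$ is nonempty, fix one such pair $(\mathbf Y_0,\mathbf X_0)$. Choose $\mathbf W$ $(n\times(n-r))$ with orthonormal columns in the kernel of $\mathbf Y_0\mathbf X_0$. By admissibility, $\mathbf U_0=\mathbf X_0\mathbf W$ has orthonormal columns. This matrix depends only on $\mathbf M$.

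Take any $\mathbf Y\in\mathcal B$ with a corresponding $\mathbf X$, and put $\mathbf U=\mathbf{XW}$. Then $\|\mathbf U-\mathbf U_0\|_F\le2\sqrt{\kappa r}$, and

$$(\mathbf{YU})^T(\mathbf{YU})=\mathbf U^T\mathbf U-\mathbf U_0^T\mathbf U_0.$$

The right side has Frobenius norm at most $(\|\mathbf U\|+\|\mathbf U_0\|)\cdot2\sqrt{\kappa r}\le6\sqrt{\kappa r}$. The left side has rank at most $r$, so its trace is at most $6\sqrt\kappa\,r$. Therefore

$$\|\mathbf Y\mathbf U_0\|_F^2\le2\|\mathbf{YU}\|_F^2+2\|\mathbf Y\|^2\|\mathbf U-\mathbf U_0\|_F^2\le14\sqrt\kappa\,r.$$

For the random $\mathbf Y$, the variable $16N\|\mathbf Y\mathbf U_0\|_F^2$ is chi-squared with $d=r(n-r)$ degrees of freedom. Here $d\ge rN/4$ once $N\ge16$. The Chernoff bound $\Pr(\chi_d^2\le\theta d)\le(e\theta)^{d/2}$, valid for $0<\theta<1$, gives

$$\Pr(\mathbf Y\in\mathcal B)\le\Pr(\chi_d^2\le896\sqrt\kappa\,d)\le e^{-4d}\le e^{-rN}.$$

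The union over $\mathcal M$ has probability at most $e^{-(1-4\kappa)rN}$, which tends to zero. For large $N$ we can thus fix $\mathbf Y$ with $\|\mathbf Y\|\le1/2$ for which (23) holds.

*Step 4: The lower bound.* Let $\mathbf G$ be orthonormal and $\lambda\ge\lambda_0$. By (12), any $n$ of the vectors $c_i$ form a matrix admissible with $\mathbf Y$. Apply (23) to the $n$ vectors with the smallest values of $\ell_\lambda$. It follows that at least $N-n+1\ge N/2$ of the $c_i$ have $\ell_\lambda(c_i)\ge\kappa r/N$.

Since $p\kappa r/N\le1/N\le\lambda$, (22) gives $\mathcal C_{0,1}\ge\kappa pr/12$. The function $\mathcal C_{0,1}(x,\lambda)/\lambda$ is nonincreasing in $\lambda$. Hence, for every $\lambda>0$,

$$\frac{\mathcal C_{0,1}(x,\lambda)}{\lambda}\ge\frac{\kappa pr}{12\max(\lambda,\lambda_0)}.$$

Finally, $r\le pN$, so (11) gives $\mathcal C_{r,1}\le2\lambda pN$. Together with $\mathcal C_{0,1}\ge\mathcal C_{r,1}$, this proves the lower bound in (19) with $c=\kappa/24$. ∎
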